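# The exact range of Fisher-divergence sensitivity under Gaussianising reparametrisations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher divergence gives a cheap measure of global Bayesian sensitivity, but its value depends on the parametrisation. A natural convention is to choose coordinates in which the reference prior, or the reference posterior, is standard Gaussian. Many coordinate systems do this, and we ask which answers they can produce. For perturbations acting through one parameter, or through a coercive loss with a single non-degenerate critical point, we find the exact range in every dimension $d\ge3$. It is a half-line whose endpoint is explicit and involves a conditional harmonic mean of the likelihood. When the prior is standardised, this endpoint is often zero. In a Gaussian location model, it vanishes exactly when the data are at least as precise as the prior. For the lag coefficients of an autoregressive model, every positive definite quadratic form is the Fisher divergence in some standardising parametrisation. Standardising the posterior gives a positive, invariant lower limit, but still does not determine the worst-case prior.

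## 1 INTRODUCTION

Global sensitivity analysis asks how far a posterior can move when the prior or the loss varies over a set of plausible choices (Berger, 1994). Odnoblyudova et al. (2026a) made this tractable by measuring the movement with the Fisher divergence (FD; Hyvärinen, 2005). Their method needs only one run of a sampler, and for exponential families it reduces to maximising a quadratic form. It returns a sensitivity value, a worst-case prior and a breakdown by parameter.

As those authors point out, the FD changes under reparametrisation. Rescaling the parameter already multiplies it by an arbitrary constant, so some convention is needed. In two of their experiments they pass to coordinates in which the reference prior is standard Gaussian. They also suggest using the coordinates of the sampler. For transport-map samplers, these are designed to make the reference posterior standard Gaussian (Parno and Marzouk, 2018; Hoffman et al., 2019).

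In one dimension, either convention fixes the coordinate up to sign. In higher dimensions it does not, because many diffeomorphisms preserve a Gaussian measure (Hyvärinen and Pajunen, 1999). This raises the question studied here: *once the reference has been standardised, how much of the sensitivity analysis is determined?*

We give three results. Firstly, the quadratic form can be increased by any matrix in the interior of a natural cone (Theorem 1). For Gaussian prior families with varying means and scales, neither the worst-case prior nor the breakdown is then determined. Secondly, for perturbations through a scalar statistic, we find the exact limit to which the form can be decreased (Theorem 2). This identifies the attainable forms up to their boundary. Thirdly, suppose that two parameters are left unperturbed, and that the reciprocal likelihood has infinite prior mean given the perturbed ones. Then standardising the prior does not constrain the scale either (Theorem 3).

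The closest statistical work is that of Gong and Li (2021). They show that the FD after a given change of variables is a diffusion FD in the sense of Barp et al. (2019), and they propose Gaussianising maps. They do not study the range of values. Odnoblyudova et al. (2026b) obtain a coordinate-free sensitivity value when the neighbourhood is itself an FD ball, and so changes with the coordinates. Here the neighbourhood is a fixed set of distributions. Our lower bounds adapt classical Gaussian inequalities. To our knowledge, the matching constructions and the resulting description of the range are new.

## 2 BACKGROUND

**Notation.** Smooth means $C^\infty$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and for its density, and $\phi,\Phi$ for the univariate density and distribution function. The Jacobian matrix of $G$ is $DG$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We set $\mathbb T=\mathbb R/\mathbb Z$. A diffeomorphism is *compactly supported* if it is the identity outside a compact set.

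### 2.1 The Fisher Divergence in a Standardising Parametrisation

We work with a reference posterior $\tilde\Pi_{\rm ref}$ and candidate posteriors $\tilde\Pi^\lambda$ on an open set $\Theta\subseteq\mathbb R^d$.

**Assumption 1.** *The density $\tilde\pi_{\rm ref}$ is smooth and positive on $\Theta$. For a smooth map $T:\Theta\to\mathbb R^{d_\Lambda}$ and a compact set $\Gamma\ni\lambda_{\rm ref}$,*
$$\tilde\pi^\lambda(\theta)\propto\tilde\pi_{\rm ref}(\theta)\exp\big((\lambda-\lambda_{\rm ref})^\top T(\theta)\big),\qquad\lambda\in\Gamma .$$
*At least one candidate differs from the reference.*

This is the smooth case of the quadratic setting of Odnoblyudova et al. (2026a). The map $T$ is the sufficient statistic for prior sensitivity, and minus the loss for learning-rate sensitivity.

Fix a distribution $R$ with a smooth positive density $r$ on $\Theta$, which we call the *anchor*, and put $w=\tilde\pi_{\rm ref}/r$. If $R$ is the reference prior, $w$ is the likelihood divided by the evidence. If $R$ is the reference posterior, $w\equiv1$. A *standardising parametrisation* is a smooth diffeomorphism $\psi:\mathbb R^d\to\Theta$ that pushes $\gamma$ forward to $R$. We write $\Psi_R$ for the set of these.

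In the coordinates $z=\psi^{-1}(\theta)$, the FD is the posterior mean of the squared difference between the reference and candidate scores. The Jacobian determinant cancels from this difference, so
$$\mathrm{FD}_\psi(\tilde\Pi_{\rm ref}\|\tilde\Pi^\lambda)=(\lambda-\lambda_{\rm ref})^\top A(\psi)(\lambda-\lambda_{\rm ref}),\qquad A(\psi)=\mathbb E_\gamma\big[(w\circ\psi)\,D(T\circ\psi)D(T\circ\psi)^\top\big].\tag{1}$$
We call $\mathcal E(\psi)=\operatorname{tr}A(\psi)\in[0,\infty]$ the *energy*. When it is finite, the global sensitivity is $S_\psi(\Gamma)=\sup_{\lambda\in\Gamma}\mathrm{FD}_\psi(\tilde\Pi_{\rm ref}\|\tilde\Pi^\lambda)$. Our aim is to determine
$$\mathcal A_R=\{A(\psi):\psi\in\Psi_R,\ \mathcal E(\psi)<\infty\}.$$

One constraint holds for every parametrisation, standardising or not. Let $\mathcal K$ be the convex cone generated by the matrices $vv^\top$, where $v$ lies in the range of $DT(\theta)$ for some $\theta$. By (1), $A(\psi)$ lies in the closure $\overline{\mathcal K}$. We write $\mathcal K^\circ$ for the interior of $\mathcal K$ relative to its linear span.

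Independent Gaussian priors with varying means and scales have $T(\theta)=(\theta_j,\theta_j^2)_{j\le k}$. The vectors $(u_j,2\theta_ju_j)_{j\le k}$ are dense in $\mathbb R^{2k}$, so in this case $\mathcal K^\circ$ is the set of all positive definite matrices.

### 2.2 Gaussian Rearrangement and Homogenisation

We use three published facts.

- **(G1)** If $E\subset\mathbb R^d$ has smooth boundary and $\gamma(E)=\Phi(s)$, then $\int_{\partial E}\gamma\,d\mathcal H^{d-1}\ge\phi(s)$ (Sudakov and Tsirelson, 1974; Borell, 1975).
- **(G2)** The map $E\mapsto\Phi^{-1}(\gamma(E))$ is concave under Minkowski combinations of convex sets (Ehrhard, 1983).
- **(G3)** For smooth $F$, $\operatorname{Var}_\gamma F\le\mathbb E_\gamma\|\nabla F\|^2$ (the Gaussian Poincaré inequality), and $\mathbb E_\gamma|F-\mathbb E_\gamma F|\le\sqrt{\pi/2}\,\mathbb E_\gamma\|\nabla F\|$ (Pisier, 1986).

Among functions with a given law under $\gamma$, a monotone function of one coordinate has the least Dirichlet energy (Ehrhard, 1984). Averaging a reciprocal weight over level sets goes back to Alvino and Trombetti (1978). The lower bound in Theorem 2 combines these two ideas. Unweighted energies have also been minimised over volume-preserving diffeomorphisms in fluid mechanics (Arnold and Khesin, 1998).

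The harmonic mean is familiar as the conductivity across a laminate (Milton, 2002). An ordinary laminate is not available here, because a reparametrisation cannot change the distribution of $w$ on a level set of $T$. The main work is to overcome this restriction while preserving $\gamma$ exactly. Proposition 2 shows that this is not always possible in two dimensions.

## 3 THE RANGE OF THE SENSITIVITY MEASURE

### 3.1 Increasing the Quadratic Form

Our first result needs no further structure.

**Theorem 1 (The form can be increased in every direction).** *Suppose Assumption 1 holds and $d\ge2$. Let $\psi\in\Psi_R$ have finite energy, and let $B\in\mathcal K^\circ$ and $\delta>0$. Then there is $\psi'\in\Psi_R$ with*
$$A(\psi')=A(\psi)+B\qquad\text{and}\qquad\sup\|T\circ\psi'-T\circ\psi\|\le\delta .$$

The proof is in Appendix A.1. It adds small, rapid shears, in the spirit of Nash (1954). The remaining question is how far the form can be decreased.

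### 3.2 Perturbations Through a Scalar Statistic

**Assumption 2.** *For some $\psi_0\in\Psi_R$, the map $T\circ\psi_0$ depends on $z$ only through $z_1$ (the flat case), or only through $\|z\|$ (the radial case).*

The flat case holds when $R$ is a product prior and one factor is perturbed, through any number of hyperparameters. The next result shows that the radial case covers learning rates for a broad class of losses, with either anchor.

**Proposition 1 (A loss with one critical point is radial).** *Let $\Theta=\mathbb R^d$ with $d\ge2$. Let $l$ be smooth, with $l(\theta)\to\infty$ as $\|\theta\|\to\infty$. Suppose $l$ has exactly one critical point, and that its Hessian there is positive definite. Then, for every anchor $R$, some $\psi_0\in\Psi_R$ makes $l\circ\psi_0$ a strictly increasing function of $\|z\|$.*

This is a global form of the isochore Morse lemma of Colin de Verdière and Vey (1979); see Appendix A.2 for the proof.

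Under Assumption 2, define $Z$ on $\Theta$ by $Z(\psi_0(z))=z_1$ in the flat case, and by $Z(\psi_0(z))=\Phi^{-1}(\gamma\{\|\cdot\|\le\|z\|\})$ in the radial case. Then $Z$ is standard Gaussian under $R$, and $T=g(Z)$ for a smooth $g:\mathbb R\to\mathbb R^{d_\Lambda}$, except at one point in the radial case. With the convention $1/\infty=0$, set
$$H(s)=\frac1{\mathbb E_R[\,1/w\mid Z=s\,]},\qquad A_\star=\int_{\mathbb R}H(s)\,g'(s)g'(s)^\top\phi(s)\,ds.\tag{2}$$

**Theorem 2 (The exact range).** *Suppose Assumptions 1 and 2 hold. Suppose also that $d\ge3$, or that $d=2$ and $w$ is a function of $Z$. Then $\inf_{\Psi_R}\mathcal E=\operatorname{tr}A_\star$. If this is finite, then*
$$A_\star+\mathcal K^\circ\ \subseteq\ \mathcal A_R\ \subseteq\ A_\star+\overline{\mathcal K}.$$
*In that case $S_\psi(\Gamma)$ takes every value above, and no value below,*
$$S_\star(\Gamma)=\sup_{\lambda\in\Gamma}(\lambda-\lambda_{\rm ref})^\top A_\star(\lambda-\lambda_{\rm ref}).$$

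The proof is in Appendix A.3. A single sequence of parametrisations approaches the limit for all candidates at once. The condition on the dimension cannot be dropped, as we show in Appendix A.4.

**Proposition 2 (The formula can fail in two dimensions).** *Let $R$ be uniform on $\Theta=(0,1)^2$, with $w(\theta)=2\theta_2$ and $T(\theta)=\theta_1$. Then $A_\star=0$, but $\inf_{\Psi_R}\mathcal E>0$.*

### 3.3 Perturbations of Several Parameters

Now suppose that $T\circ\psi_0(z)=G(z_{1:k})$ for some $\psi_0\in\Psi_R$ and some $k\le d$. Extend (2) by setting $H(z_{1:k})=1/\mathbb E_\gamma[1/(w\circ\psi_0)\mid z_{1:k}]$.

**Theorem 3 (When every form is attainable).** *Suppose Assumption 1 holds and $T\circ\psi_0=G(z_{1:k})$.*

*(a) If $k\le d-2$, then $\inf_{\Psi_R}\mathcal E\le k^2\,\mathbb E_\gamma[H\|DG\|^2]$. If also $H=0$ almost everywhere, then*
$$\mathcal K^\circ\subseteq\mathcal A_R\subseteq\overline{\mathcal K},$$
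*and each matrix in $\mathcal K^\circ$ is attained with $\sup\|T\circ\psi-T\circ\psi_0\|$ arbitrarily small.*

*(b) Suppose $DG$ has rank $k$ at some point of an open set $O\subseteq\mathbb R^k$ for which $\mathbb E_\gamma[\mathbf 1\{z_{1:k}\in O\}/(w\circ\psi_0)]<\infty$. Then $\inf_{\Psi_R}\mathcal E>0$.*

The proof is in Appendix A.5. With the prior as anchor, the new coordinates in (a) leave the reference prior unchanged and alter each candidate log-prior by a uniformly small amount. The quadratic form can nevertheless be chosen freely. When $k=d$, the integrability condition in (b) holds for every bounded $O$.

## 4 STRENGTH AND INTERPRETABILITY

### 4.1 Strength Under the Two Anchors

With the prior as anchor, $H$ vanishes exactly when the reciprocal likelihood has infinite variance under the conditional posterior. This is the condition under which the harmonic mean estimator of the evidence (Newton and Raftery, 1994) has infinite variance, once the perturbed parameters are held fixed. Theorem 3(a) then makes the sensitivity arbitrarily small. Total variation is invariant, so no bound on it by a multiple of $\sqrt{S_\psi(\Gamma)}$ can hold uniformly over $\Psi_R$. This is consistent with Proposition 3 of Odnoblyudova et al. (2026a), whose constant depends on the coordinates.

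With the posterior as anchor, this collapse cannot occur. By (G3), $A(\psi)\succeq\operatorname{Cov}_{\tilde\Pi_{\rm ref}}(T)$ for every $\psi\in\Psi_R$ of finite energy, and Theorem 2 gives the exact limit. Suppose $T$ is scalar and $g'$ does not vanish, and let $f$ and $F$ be the posterior density and distribution function of $T$. Substituting $t=g(s)$ in (2) gives
$$A_\star=\int\frac{\phi(\Phi^{-1}(F(t)))^2}{f(t)}\,dt.\tag{3}$$
The least sensitivity over all standardising parametrisations therefore depends only on a univariate posterior law.

### 4.2 Interpretability of Relative Comparisons

One might hope that relative comparisons survive even when raw values do not. The following result, proved in Appendix A.6, rules this out for every anchor. Let $\Gamma^\pm$ be the convex hull of $(\Gamma-\lambda_{\rm ref})\cup(\lambda_{\rm ref}-\Gamma)$.

**Corollary 1.** *Suppose Assumption 1 holds, $d\ge2$ and $\mathcal A_R\neq\emptyset$. For every $B\in\mathcal K^\circ$, we have $cB\in\mathcal A_R$ for all large $c$. If $\mathcal K^\circ$ contains all positive definite matrices, the following also hold.*

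*(i) Let $\Gamma$ be a polytope, and let $\lambda\in\Gamma$ be such that $\lambda-\lambda_{\rm ref}$ is a vertex of $\Gamma^\pm$. Then some $\psi\in\Psi_R$ makes $\lambda$ a worst case, with no other maximiser except possibly $2\lambda_{\rm ref}-\lambda$.*

*(ii) Let $\Gamma=\Gamma_1\times\dots\times\Gamma_J$, with no factor a single point. Then some $\psi\in\Psi_R$ gives $S_\psi(\Gamma)=\sum_jS_\psi(\Gamma_j)$ with any prescribed positive proportions. Here $S_\psi(\Gamma_j)$ is the sensitivity when only block $j$ varies.*

The condition in (i) is also necessary for $\lambda$ to maximise a positive definite form. Every prior that could be the worst case for such a form is therefore the worst case in some standardised coordinates.

## 5 EXAMPLES

The calculations for this section are in Appendix B.

### 5.1 Conjugate Gaussian Location Models

Let $d\ge3$ and take the prior $\mathcal N(0,I_d)$ as anchor. Let the posterior be $\mathcal N(\mu,(1+\nu)^{-1}I_d)$, so that $\nu$ is the ratio of data precision to prior precision. Shift the first prior mean by at most $\epsilon$. The usual coordinates give sensitivity $\epsilon^2$, whereas
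$$S_\star(\Gamma)=\begin{cases}\epsilon^2(1-\nu^2)^{(d-1)/2}\exp\Big(-\dfrac{1+\nu}{1-\nu}\displaystyle\sum_{j\ge2}\mu_j^2\Big),&\nu<1,\\[2mm]0,&\nu\ge1.\end{cases}\tag{4}$$
Every positive sensitivity value is thus attainable once the data are as precise as the prior.

Now let $\nu\ge1$ and let the whole prior mean vary in a ball. By rotation, the FD of any one candidate can be made arbitrarily small. By Theorem 3(b), this cannot be done for all candidates at once.

### 5.2 An Autoregressive Model

Odnoblyudova et al. (2026a) fit an AR(5) model to temperatures in Kilpisjärvi. It has an intercept, five lag coefficients and a noise scale $\sigma$ with a half-Cauchy prior. They Gaussianise each prior factor and vary its mean and scale.

For the ten hyperparameters of the lag coefficients, Theorem 3(a) applies with $k=5$, $d=7$ and $H=0$. Hence every positive definite $10\times10$ matrix is the FD matrix in some parametrisation with a standard Gaussian reference prior.

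For the full neighbourhood, those authors attribute about 16% of the sensitivity to $\sigma$. By Corollary 1, any share strictly between 0% and 100% occurs in standardised coordinates. Their coordinatewise map is a natural choice, but the breakdown relies on that choice and does not follow from standardisation alone.

### 5.3 Sensitivity to the Learning Rate

Take the posterior $\mathcal N(0,I_d)$ as anchor, with loss $l(\theta)=\|\theta\|^2/2$. The identity gives $A=d$, while (3) gives $A_\star/d\to1/2$ as $d\to\infty$. Even for an exactly Gaussian posterior, linear whitening therefore gives asymptotically twice the least possible value. Nonlinear parametrisations asymptotically reach the lower bound $\operatorname{Var}(l)=d/2$.

## 6 CONCLUSION

We have determined the range of FD sensitivity over standardising parametrisations for flat and radial scalar statistics, and for several parameters when the conditional harmonic mean vanishes. Standardising the prior can leave the value entirely free. Standardising the posterior gives an invariant lower limit. Neither convention fixes relative comparisons, so the full parametrisation should be reported alongside them.

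Several questions remain open. We do not know the exact limit in Theorem 3 when $k\ge2$ and $H$ does not vanish, or the general answer when only one parameter is unperturbed. Proposition 1 does not cover losses with saddle points. Finally, our results concern the population FD, and most of our constructions oscillate rapidly. The range under a bound on the derivatives of $\psi$ would be of practical interest.

# Supplementary Materials

Appendix A contains the proofs, and Appendix B contains the calculations for Section 5.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

Use the coordinates $u_i=\Phi(z_i)$, in which $\gamma$ is Lebesgue measure on $(0,1)^d$. Write $G$ and $w$ for $T\circ\psi$ and $w\circ\psi$ as functions of $u$, and let $M(u)=\operatorname{diag}(\phi(z_i)^2)$. Precomposing with a compactly supported, volume-preserving diffeomorphism $\omega$ of the cube gives a member of $\Psi_R$ with matrix
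$$A_\omega=\int w(\omega)\,DG(\omega)\,D\omega\,M\,D\omega^\top DG(\omega)^\top du .$$

**One shear.** Fix orthogonal unit vectors $e,n$, a smooth compactly supported function $\eta$, and an amplitude $a$ in a bounded interval. Put
$$h(u)=\varepsilon^2a\,\eta(u)\cos(n\cdot u/\varepsilon),\qquad V=(\partial_nh)e-(\partial_eh)n .$$
The field $V$ is divergence-free. Let $\omega$ be its time-one flow. Uniformly in $u$ and $a$,
$$V=O(\varepsilon),\qquad n\cdot V=O(\varepsilon^2),\qquad DV=-a\eta\cos(n\cdot u/\varepsilon)\,en^\top+O(\varepsilon).$$
Both $u$ and the phase $n\cdot u/\varepsilon$ therefore change by $O(\varepsilon)$ along a trajectory. Since $(en^\top)^2=0$, the variational equation gives
$$D\omega=I-a\eta\cos(n\cdot u/\varepsilon)\,en^\top+O(\varepsilon).$$
By the Riemann–Lebesgue lemma, as $\varepsilon\to0$ and uniformly in $a$,
$$A_\omega-A(\psi)\to a^2W,\qquad W=\tfrac12\int\eta^2\,w\,(n^\top Mn)\,(DG\,e)(DG\,e)^\top du .$$
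By choosing $e$, and concentrating and scaling $\eta$, we can make $W$ arbitrarily close to any generator $vv^\top$ of $\mathcal K$. For finitely many generators, the supports can be taken disjoint, so that the increments add.

**Exact attainment.** Let $E$ be the span of $\mathcal K$. Subtracting from $B$ a small multiple of a sum of generators that span $E$ leaves a matrix in $\mathcal K$. Hence $B=\sum_{i\le q}c_iv_iv_i^\top$, where all $c_i>0$ and the generators $v_iv_i^\top$ span $E$.

Choose linear maps $L_i:E\to\mathbb R$ with $C=\sum_iL_i(C)v_iv_i^\top$. Choose $\varrho>0$ such that $c_i+L_i(C)>0$ whenever $\|C\|\le\varrho$. For such $C$, apply $q$ shears with disjoint supports and amplitudes $a_i=(c_i+L_i(C))^{1/2}$, and let $P(C)=A_\omega-A(\psi)-B$.

The map $P$ is continuous and takes values in $E$. If each $W_i$ is close enough to $v_iv_i^\top$, and $\varepsilon$ is then small enough, we have $\|P(C)-C\|\le\varrho$ on the whole ball. Brouwer's theorem gives a fixed point of $C\mapsto C-P(C)$, and there $P(C)=0$. Finally, $G\circ\omega-G=O(\varepsilon)$ uniformly. ∎

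### A.2 Proof of Proposition 1

By the Morse lemma, $l=\min l+\|y\|^2$ in a chart $y$ near the minimiser. Patch the field $y/(2\|y\|^2)$ with $\nabla l/\|\nabla l\|^2$ to obtain a vector field, defined away from the minimiser, along which $l$ grows at unit speed. Sublevel sets are compact, so its flow extends a smaller Morse chart to a diffeomorphism of $\mathbb R^d$. We may therefore assume that $l(y)=\|y\|^2$ everywhere.

We next make the density radial by the method of Moser (1965). Let $\bar r(y)=\int r(Oy)\,dO$, using Haar probability measure on $SO(d)$. Choose bounded, measurable, skew-symmetric matrices $B_O$ with $e^{B_O}=O$. For skew-symmetric $B$,
$$\partial_s\,r(e^{sB}y)=\operatorname{div}_y\big(r(e^{sB}y)By\big).$$
Hence $\bar r-r=\operatorname{div}X$, where $X(y)=\int\!\int_0^1r(e^{sB_O}y)B_Oy\,ds\,dO$ is smooth and orthogonal to $y$. The densities $r_t=(1-t)\bar r+tr$ satisfy the continuity equation with velocity $X/r_t$. The flow of this field preserves each centred sphere, so it exists up to time one and carries $\bar r$ to $r$.

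It remains to carry $\gamma$ to $\bar r$ by a radial map. Under a smooth positive radial density $p$, the ball of radius $\rho$ has mass $m_p(\rho)^d$, where
$$m_p(\rho)=\rho\Big(\int_{\|u\|<1}p(\rho u)\,du\Big)^{1/d}.$$
This is an odd diffeomorphism from $\mathbb R$ onto $(-1,1)$. The required map is $z\mapsto m_{\bar r}^{-1}(m_\gamma(\|z\|))\,z/\|z\|$. It is smooth at the origin, as is its inverse, because a smooth odd function of $\rho$ is $\rho$ times a smooth function of $\rho^2$. ∎

### A.3 Proof of Theorem 2

The upper bound rests on four lemmas. We state them for $1\le k\le d-2$, so that they also apply to Theorem 3.

Let $\mathbb M=(0,1)^k\times\mathbb T\times(0,1)^{d-k-1}$, with coordinates $(x,\vartheta,y)$. We use a parametrisation $\psi\in\Psi_R$ together with a chart $\Xi$. The chart is a diffeomorphism from $\mathbb M$ onto an open subset of $\mathbb R^d$ of full measure, and it pushes Lebesgue measure to $\gamma$. There are two cases.

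- **Flat chart.** Here $\psi=\psi_0$, and $T\circ\psi_0$ depends on $z_{1:k}$. Take $x_i=\Phi(z_i)$, and let $2\pi\vartheta$ be the polar angle of $(z_{k+1},z_{k+2})$. Obtain $y$ from the polar radius and the remaining coordinates by applying their distribution functions.
- **Radial chart.** Here $k=1$, and $T\circ\psi_0$ depends on $\|z\|$. For $c\ge0$, Proposition 1 gives a $\gamma$-preserving diffeomorphism $\chi_c$ taking centred balls to balls about $ce_1$. Let $\Xi_0$ be spherical coordinates, with azimuth $2\pi\vartheta$ and with distribution functions applied to the radius and the other angles. Take $\psi=\psi_0\circ\chi_c^{-1}$ and $\Xi=\chi_c\circ\Xi_0$.

In both cases, $T\circ\psi\circ\Xi=t(x)$ for a smooth $t$. The gradients $\nabla_zx_i$ are mutually orthogonal, and their lengths are smooth functions of $x$. Therefore
$$\|D(T\circ\psi)\|^2=\sum_i\|\partial_it\|^2\|\nabla_zx_i\|^2=:\kappa(x).$$
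In the lemmas we write $w$ for $w\circ\psi\circ\Xi$, $w_x$ for its restriction to the fibre over $x$, and $H(x)$ for the harmonic mean of $w_x$. For a function or random variable $Y$ on a probability space, $Y^\uparrow$ denotes its quantile function, and $Y^\downarrow(u)=Y^\uparrow(1-u)$.

The first lemma sorts the weight within each fibre. It is a fibrewise version of a standard approximation (Anosov and Katok, 1970; Brenier and Gangbo, 2003).

**Lemma 1.** *Let $Q\subset\mathbb R^k$ be a bounded open box and let $n\ge2$. On $Q\times(0,1)^n$, let $F\ge0$ be bounded and $w\ge0$ be integrable. For every $\delta>0$ there is a compactly supported, volume-preserving diffeomorphism $\sigma$ that preserves $x$ and satisfies*
$$\int F\cdot(w\circ\sigma)\le\int_Q\int_0^1F_x^\downarrow(u)\,w_x^\uparrow(u)\,du\,dx+\delta .$$

*Proof.* Monotone rearrangement is an $L^1$ contraction. Replacing $w$ by a bounded $w'$, and then $F$ by $F'$, therefore changes each side by at most $\|F\|_\infty\|w-w'\|_1+\|w'\|_\infty\|F-F'\|_1$, whatever $\sigma$ is. So we may assume that both functions are constant on the cells of a regular grid. Over each $x$-cell, some permutation of the fibre cells then attains the double integral.

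Every permutation is a product of swaps of adjacent cells. Two adjacent cells form a box $\Omega\times\Omega'$, where $\Omega$ is a planar rectangle bisected by their common face. Put the origin at the centre of $\Omega$. Let $N$ be a norm, smooth away from the origin, whose unit ball lies in $\Omega$ and nearly fills it.

The Hamiltonian flow of $N^2$ preserves area and $N$, and commutes with multiplication by every non-zero scalar. Its non-constant orbits thus share a period $2t_0$, and the flow at time $t_0$ is reflection through the origin. Run this flow for time $st_0\chi$, where $s\in[0,1]$ and $\chi$ is a smooth compactly supported function on $(0,1)\times\Omega'$, evaluated at $N$ and the $\Omega'$ variable. Since $\chi$ is constant on orbits, this gives a compactly supported, volume-preserving isotopy. If $\chi=1$ on most of its domain, the endpoint swaps the two cells outside a set of arbitrarily small measure.

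Composing these isotopies gives an isotopy $h_s$ whose endpoint realises the permutation outside a small set. Put $\sigma(x,\cdot)=h_{\tilde\chi(x)}$, where $\tilde\chi$ is a cutoff equal to one on most of the $x$-cell. The exceptional sets contribute arbitrarily little, since the step functions are bounded. ∎

Let $\alpha$ be a probability density on $\mathbb T$ that is bounded above and away from zero. For independent $S_1,\dots,S_k$ with density $\alpha$, define
$$Y_\alpha=\max_{i\le k}\alpha(S_i)^{-2},\qquad J(\alpha,x)=\int_0^1Y_\alpha^\downarrow(u)\,w_x^\uparrow(u)\,du .$$
The next lemma is the main construction. It builds a laminate whose phase rotates with $\vartheta$, so that every fibre meets every layer.

**Lemma 2.** *Let $\alpha$ be a positive trigonometric polynomial with mean one, let $Q$ be an open box with closure in $(0,1)^k$, and let $\delta>0$. There is a $\gamma$-preserving diffeomorphism, compactly supported in $U=\Xi(\{x\in Q\})$, whose composition $\psi'$ with $\psi$ satisfies $\sup\|T\circ\psi'-T\circ\psi\|\le\delta$ and*
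$$\int_U(w\circ\psi')\|D(T\circ\psi')\|^2d\gamma\le\int_Q\kappa(x)J(\alpha,x)\,dx+\delta .$$

*Proof.* Let $\beta$ be the mean-zero primitive of $\alpha-1$. Let $\eta(x,y)\in[0,1]$ be smooth and compactly supported in $Q\times(0,1)^{d-k-1}$. For an integer $N>\deg\alpha$, set
$$s_i=x_i/\varepsilon+N^i\vartheta,\qquad X_i=x_i+\varepsilon\,\eta(x,y)\beta(s_i),\qquad\alpha_i=1-\eta+\eta\,\alpha(s_i)\ge\min\alpha .$$
Below, $O(\varepsilon)$ terms may depend on $\eta$ and $N$. We have
$$D_xX=\operatorname{diag}(\alpha_i)+O(\varepsilon),\qquad D_{(\vartheta,y)}X=O(\varepsilon).\tag{5}$$
For small $\varepsilon$, the map $x\mapsto X$ is a proper local diffeomorphism of $\mathbb R^k$, and hence a diffeomorphism. So $\omega_1(x,\vartheta,y)=(X,\vartheta,y)$ is a compactly supported diffeomorphism. Its Jacobian determinant is $a=\det D_xX=\prod_i\alpha_i+O(\varepsilon)$.

We now correct the volume exactly. Each entry in row $i$ of $D_xX-I$ is a mean-zero trigonometric polynomial in $N^i\vartheta$ of degree less than $N$. Expanding the determinant, $a-1$ contains only frequencies $\sum_im_iN^i$ with $|m_i|<N$ and not all $m_i$ zero. None of these frequencies is zero, as in a Riesz product. Hence $\int_{\mathbb T}a\,d\vartheta=1$ for all $(x,y)$. It follows that
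$$\omega_2(x,\vartheta,y)=\Big(x,\int_0^\vartheta a(x,v,y)\,dv,\ y\Big)$$
is a compactly supported diffeomorphism with Jacobian determinant $a$. Thus $\omega_2\circ\omega_1^{-1}$ preserves volume.

Cut $\mathbb T$ at zero, so that each fibre is a cube of dimension $d-k\ge2$. For $\sigma$ as in Lemma 1, put
$$\psi'=\psi\circ\Xi\circ\sigma\circ\omega_2\circ\omega_1^{-1}\circ\Xi^{-1},$$
extended by $\psi$ outside $U$. Both $\sigma$ and $\omega_2$ preserve $x$, so $T\circ\psi'=t(x)$ at the point $z=\Xi(X,\vartheta,y)$. This differs from $T\circ\psi=t(X)$ by $O(\varepsilon)$.

By (5), $dx_i=\alpha_i^{-1}dX_i+O(\varepsilon)$. The derivatives of $\Xi^{-1}$ are bounded on the compact set where anything changes. Orthogonality of the gradients therefore gives
$$\|D(T\circ\psi')\|^2\le\kappa(x)\max_i\alpha_i^{-2}+O(\varepsilon).$$
Define $F$ by $F\circ\omega_2=\kappa\max_i\alpha_i^{-2}$. The energy over $U$ is at most $\int F\cdot(w\circ\sigma)+O(\varepsilon)$, uniformly in $\sigma$. By Lemma 1, it suffices to bring $\int_Q\int_0^1F_x^\downarrow w_x^\uparrow$ close to $\int_Q\kappa J$.

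The law of $F_x$ is that of $\kappa(x)\max_i\alpha_i^{-2}$ under $a\,d\vartheta\,dy$. For continuous $f$ on $\mathbb T^k$, we have $\int f(s_1,\dots,s_k)\,d\vartheta\to\int_{\mathbb T^k}f$ as $N\to\infty$, uniformly in $x/\varepsilon$. Indeed, equality holds for trigonometric polynomials of degree less than $N$ in each variable.

Choose cutoffs $\eta_j$ that eventually equal one on each compact set, and integers $N_j\to\infty$. Then choose $\varepsilon_j$ so small that all the $O(\varepsilon_j)$ terms tend to zero. For each $x\in Q$, the law of $F_x$ converges weakly to that of $\kappa(x)Y_\alpha$, so the quantile functions converge almost everywhere. Since $F\le\sup_Q\kappa/(\min\alpha)^2$, dominated convergence completes the proof. ∎

**Lemma 3.** *Let $\mathcal T$ be the countable set of positive trigonometric polynomials with mean one and rational coefficients. If $w_x$ is integrable, then $\inf_{\alpha\in\mathcal T}J(\alpha,x)\le k^2H(x)$.*

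*Proof.* The functional $J(\cdot,x)$ is continuous under almost everywhere convergence of densities with common positive upper and lower bounds. By Fejér approximation, we may therefore use any density that is bounded above and away from zero.

For $L>1$ and $v<1$, let $h_L(v)$ be $1/w_x^\uparrow(v)$ clipped to $[1/L,L]$. Put $h_L(v)=1/L$ for $v\ge1$. This function is non-increasing, and $I_L=\int_0^1h_L\to1/H(x)$ as $L\to\infty$.

Let $h(u)=c\,h_L(ku)$, with $c$ chosen so that $\int_0^1h=1$. Then $c\le k/I_L$. Set $s(u)=\int_0^uh$ and $\alpha(s(u))=1/h(u)$. If $U_i$ is uniform on $(0,1)$, then $s(U_i)$ has density $\alpha$. So $Y_\alpha$ has the law of $h(\min_iU_i)^2$.

Since $\mathbb P(\min_iU_i<u/k)\le u$, we obtain $Y_\alpha^\downarrow(u)\le h(u/k)^2=c^2h_L(u)^2$. Moreover, $h_L^2w_x^\uparrow\le h_L+w_x^\uparrow/L^2$. Hence
$$J(\alpha,x)\le\frac{k^2}{I_L^2}\Big(I_L+\frac1{L^2}\int w_x\Big)\longrightarrow k^2H(x).\qquad∎$$

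**Lemma 4.** *In either chart, $\inf_{\Psi_R}\mathcal E\le k^2\int\kappa(x)H(x)\,dx$. The bound still holds when the infimum is restricted to $\psi'$ with $\sup\|T\circ\psi'-T\circ\psi\|\le\delta$, for any $\delta>0$.*

*Proof.* Enumerate $\mathcal T=\{\alpha^1,\alpha^2,\dots\}$ and fix a box $Q$ as in Lemma 2. Each function $\kappa J(\alpha^j,\cdot)$ is integrable on $Q$. By Lemma 3 and monotone convergence,
$$\lim_{m\to\infty}\int_Q\kappa\min_{j\le m}J(\alpha^j,\cdot)\le k^2\int_Q\kappa H .$$
Fix a large $m$, and approximate by unions of grid cells the sets on which each $j\le m$ is the first minimiser. Apply Lemma 2 on each cell, with the corresponding $\alpha^j$. The resulting energy over $Q$ exceeds $k^2\int_Q\kappa H$ by arbitrarily little.

Now split $(0,1)^k$, up to a null set, into a locally finite family of disjoint boxes. Treat each box in this way, with summable errors. In the flat chart, the supports are disjoint and locally finite in $\mathbb R^d$, so together the modifications define a smooth diffeomorphism. In the radial chart the same holds if we leave a small ball about $ce_1$ unchanged. The energy in that ball tends to zero with its radius. ∎

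We can now prove the theorem.

**Lower bound.** Let $\psi\in\Psi_R$ and $\zeta=Z\circ\psi$. Then $\zeta$ is standard Gaussian under $\gamma$, and it is smooth with non-zero gradient outside at most one point. By the coarea formula and (G1), for every Borel set $E\subseteq\mathbb R$,
$$\int_{\{\zeta\in E\}}\|\nabla\zeta\|\,d\gamma=\int_E\int_{\{\zeta=s\}}\gamma\,d\mathcal H^{d-1}\,ds\ge\int_E\phi(s)\,ds .$$
Thus $\mathbb E_\gamma[\|\nabla\zeta\|\mid\zeta]\ge1$. The law of $(\zeta,w\circ\psi)$ under $\gamma$ is that of $(Z,w)$ under $R$. The conditional Cauchy–Schwarz inequality therefore gives, for almost every $s$,
$$m_\psi(s):=\mathbb E_\gamma\big[(w\circ\psi)\|\nabla\zeta\|^2\mid\zeta=s\big]\ge H(s).$$
Since $A(\psi)=\int m_\psi\,g'g'^\top\phi\,ds$, we obtain $\mathcal E(\psi)\ge\operatorname{tr}A_\star$. When the energy is finite, we also obtain $A(\psi)-A_\star\in\overline{\mathcal K}$.

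**Upper bound.** We may assume that $\operatorname{tr}A_\star<\infty$. In the flat case, Lemma 4 with $k=1$ gives $\inf\mathcal E\le\operatorname{tr}A_\star$. If $w$ is a function of $Z$, then $\psi_0$ itself attains this value, also when $d=2$.

In the radial case, let $V_c(\rho)$ be the Gaussian measure of the ball of radius $\rho$ about $ce_1$. Put $s_c=\Phi^{-1}\circ V_c$ and $b_c=s_c'\circ s_c^{-1}$. For $\psi=\psi_0\circ\chi_c^{-1}$ we have $\zeta(z)=s_c(\|z-ce_1\|)$, and so $\|\nabla\zeta\|=b_c(\zeta)$. Lemma 4 gives
$$\inf_{\Psi_R}\mathcal E\le\int H\,\|g'\|^2\,b_c^2\,\phi\,ds.\tag{6}$$
If $w$ is a function of $Z$, the right-hand side is the energy of $\psi_0\circ\chi_c^{-1}$, so (6) also holds when $d=2$.

Let $c\to\infty$. The balls of radius $c+t$ about $ce_1$ increase to the half-space $\{z_1>-t\}$, so $s_c(c+t)\to t$. By (G2), $s_c$ is concave. Its derivatives therefore converge locally uniformly, and $b_c(s)\to1$ for every $s$.

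It remains to dominate the integrand in (6). For $s\ge0$, concavity gives $b_c(s)\le b_c(0)\le2$ once $c$ is large. For $s\le0$, apply the divergence theorem to $\gamma(z)(z-ce_1)/\rho$, and then use $V_c\le C\rho^d$ and Hölder's inequality. This gives
$$V_c'\le\frac{d\,V_c}{\rho}+\int_{\|z-ce_1\|<\rho}\|z\|\,d\gamma\le C_1V_c^{1-1/d},$$
with $C_1$ depending only on $d$. Centred balls with $V_0\le1/2$ satisfy $V_0^{1-1/d}\le C_2V_0'$. Comparing balls of the same measure, we find $b_c\le C_1C_2b_0$ on $(-\infty,0]$.

A harmonic mean is at most the arithmetic mean. Hence $\int_{-\infty}^0H\|g'\|^2b_0^2\phi\,ds$ is at most the energy of $\psi_0$ over a compact ball, which is finite. Dominated convergence in (6) now gives $\inf\mathcal E\le\operatorname{tr}A_\star$.

**The range.** Take $\psi_j$ with $\mathcal E(\psi_j)\to\operatorname{tr}A_\star$. The matrices $A(\psi_j)-A_\star$ lie in $\overline{\mathcal K}$ and their traces tend to zero, so they tend to zero. For $B\in\mathcal K^\circ$ and large $j$, we therefore have $A_\star+B-A(\psi_j)\in\mathcal K^\circ$. Theorem 1 gives $A_\star+B\in\mathcal A_R$.

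By Assumption 1, there are $\lambda\in\Gamma$ and a generator $vv^\top$ with $v^\top(\lambda-\lambda_{\rm ref})\ne0$. Since $B$ dominates a positive multiple of $vv^\top$, the sensitivity of $A_\star+cB$ tends to infinity with $c$. It is continuous in $c$ and equals $S_\star(\Gamma)$ at $c=0$, so it takes every larger value. ∎

### A.4 Proof of Proposition 2

Since $\int_0^1d\theta_2/\theta_2=\infty$, we have $H=0$ and $A_\star=0$.

Let $\psi\in\Psi_R$ and $U=\psi^{-1}(\{\theta_2>1/2\})$, so that $\gamma(U)=1/2$. Let $D$ be the centred open disc with $\gamma(D)=3/4$, and let $\rho$ be its radius. Then $\gamma(U\cap D)\ge1/4$. The curve $\psi^{-1}(\{t\}\times(1/2,1))$ therefore meets $D$ for a set of $t$ of measure at least $1/4$.

Each such curve leaves every compact set as $\theta_2\to1$. Its $\gamma$-weighted length is thus at least $c=(2\pi)^{-1}\int_\rho^\infty e^{-s^2/2}ds$. By the coarea formula, $\int_U\|\nabla(T\circ\psi)\|\,d\gamma\ge c/4$. Since $w\circ\psi\ge1$ on $U$, the Cauchy–Schwarz inequality gives $\mathcal E(\psi)\ge c^2/8$. ∎

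### A.5 Proof of Theorem 3

(a) The bound is Lemma 4 in the flat chart, where $\kappa=\|DG\|^2$. If $H=0$, the lemma gives $\psi_j$ with $A(\psi_j)\to0$ and $\sup\|T\circ\psi_j-T\circ\psi_0\|\le\delta/2$. For $B\in\mathcal K^\circ$ and large $j$, we have $B-A(\psi_j)\in\mathcal K^\circ$. Apply Theorem 1 to $\psi_j$ with tolerance $\delta/2$.

(b) Shrink $O$ so that $\|DG(x)v\|\ge c\|v\|$ for all $x\in O$ and $v\in\mathbb R^k$, with $c>0$. Fix a non-zero smooth function $f$ with compact support in $O$. For $\psi\in\Psi_R$, let $\xi$ denote the first $k$ coordinates of $\psi_0^{-1}\circ\psi$. Then $T\circ\psi=G(\xi)$, and the law of $(\xi,w\circ\psi)$ under $\gamma$ does not depend on $\psi$. By (G3) and the Cauchy–Schwarz inequality,
$$\mathbb E_\gamma|f(\xi)-\mathbb E_\gamma f(\xi)|\le C\,\mathbb E_\gamma\big[\mathbf 1\{\xi\in O\}\|D(T\circ\psi)\|\big]\le C\,\mathcal E(\psi)^{1/2}\,\mathbb E_\gamma\Big[\frac{\mathbf 1\{\xi\in O\}}{w\circ\psi}\Big]^{1/2},$$
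where $C=\sqrt{\pi/2}\,\sup\|\nabla f\|/c$. The left-hand side is positive and the last expectation is finite. Neither depends on $\psi$. ∎

### A.6 Proof of Corollary 1

Fix $A\in\mathcal A_R$. For large $c$ we have $cB-A=c(B-A/c)\in\mathcal K^\circ$, so $cB\in\mathcal A_R$ by Theorem 1.

For (i), choose $v$ such that $u\mapsto v^\top u$ is maximised over $\Gamma^\pm$ only at $\lambda-\lambda_{\rm ref}$, and take $B=vv^\top+\delta I$. This form is strictly convex, so its maximisers over $\Gamma^\pm$ are vertices. For small $\delta$, they are exactly $\pm(\lambda-\lambda_{\rm ref})$.

For (ii), take $B$ block diagonal with blocks $b_jI$. The supremum of the form $cB$ is the sum of the terms $cb_j\sup_{\Gamma_j}\|\lambda_j-\lambda_{{\rm ref},j}\|^2$, and the numbers $b_j>0$ are free. ∎

## B Additional Details on the Examples

**Gaussian location model.** Here $T=Z=\theta_1$ and $w=\prod_jw_j(\theta_j)$, with $\mathbb E_Rw_j=1$. Thus $A_\star=\prod_{j\ge2}(\mathbb E_R[1/w_j])^{-1}$, where
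$$\mathbb E_R[1/w_j]=\frac1{\sqrt{2\pi(1+\nu)}}\int\exp\Big(-y^2+\frac{1+\nu}2(y-\mu_j)^2\Big)dy .$$
The integral diverges for $\nu\ge1$. For $\nu<1$, completing the square gives $\mathbb E_R[1/w_j]=(1-\nu^2)^{-1/2}\exp\big((1+\nu)\mu_j^2/(1-\nu)\big)$. This proves (4).

**Autoregressive model.** The likelihood is a product of $57$ Gaussian densities with variance $\sigma^2$, so $1/w\ge c\,\sigma^{57}$ for some $c>0$. Under the prior, $\sigma$ is half-Cauchy and independent of the lag coefficients. The conditional mean of $1/w$ is therefore infinite, and $H=0$. In the coordinatewise parametrisation, $T$ has components $(z_j,z_j^2)$. By Section 2.1, $\mathcal K^\circ$ is then the set of positive definite matrices. This parametrisation has finite energy because the likelihood is bounded whenever the autoregression does not fit the data exactly, as Odnoblyudova et al. (2026a) assume.

**Learning rate.** Write $\|\theta\|=q_d(Z)$, so that $A_\star=\mathbb E[q_d(Z)^2q_d'(Z)^2]$. By (G1), $0<q_d'\le1$, and by (G2), $q_d$ is convex. The central limit theorem gives $q_d(s)-\sqrt d\to s/\sqrt2$, and convexity then gives $q_d'(s)\to1/\sqrt2$. Since $q_d(Z)^2/d\to1$ in $L^1$, we conclude that $A_\star/d\to1/2$.
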